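\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Cost of Depth for Same-Map Autoencoders with Per-Step Singular-Value Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider autoencoders that encode and decode with the same iterate $F^K$, in equal odd observed and hidden dimensions $d\ge3$. Medina and Lam showed that if the Jacobian singular values of $F^K$ lie in $[m,M]$, then the least reconstruction-derivative error is $\max\{1-M(M-m)/2,0\}$, whatever the depth. We constrain the step $F$ instead, with singular values in $[m^{1/K},M^{1/K}]$, and assume that it fixes the origin or is asymptotically linear. The optimum then depends on depth. For $m/M$ near one and $K\ge2d-4$, it is exactly $\max\{1-(M^2-m^2)/4,0\}$. In dimension three this holds for every $K\ge2$ and $m/M\ge0.99$. When the earlier bound is positive, it can be attained only if $2K<d$, and this condition suffices at small distortion. For $K\ge4d$, the excess error has sharp order $1/d$. At the earlier threshold $M(M-m)=2$, exact reconstruction is impossible for every $K\ge2$ and every odd $d$.
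\end{abstract}

\section{Introduction}

A dynamical system autoencoder \cite{he2024} has a single learned map $F$, acting on states with an observed and a hidden part. It runs $K$ steps from $(x,0)$, erases the observed part, runs $K$ more steps, and returns the new observed part $f(x)$. Suppose that both parts have the same odd dimension $d\ge3$. Medina and Lam \cite[Theorem 2]{ml2026} proved that, over orientation-preserving $C^1$ diffeomorphisms $F^K$ with Jacobian singular values in $[m,M]$, the minimum of $\sup_x\|Df(x)-I\|$ is the positive part of
\[
 \delta_0=1-\frac{M(M-m)}2 .
\]
They reach every depth by taking a root of one extremal matrix, and they note that their hypothesis does not constrain this root.

Architectures such as unitary recurrent networks and invertible residual networks constrain each step \cite{arjovsky2016,behrmann2019}. The per-step condition that guarantees the range $[m,M]$ for $F^K$ is that the singular values of $DF$ lie in $[m^{1/K},M^{1/K}]$. We ask whether $\delta_0$ remains attainable under this condition, and what replaces it when it does not.

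The closest related results concern powers of matrices. An $n\times n$ contraction whose $n$th power has norm one has spectral radius one \cite{ptak1962}, and the hypocontractivity index measures how long the norm can stay at one \cite{aam2022}. We need a quantitative statement of this kind. It combines a discrete form of Haraux's comparison between damped and undamped motion \cite{haraux1989} with Tur\'an's method for exponential sums \cite{turan1984}. Our examples are finite-dimensional clocks, whose accuracy is known in other models to be limited by dimension \cite{woods2016,yang2020}. We prove the versions of these tools that we use.

The mechanism is that an extremal map must shorten one vector as much as possible for $K$ steps and then lengthen it as much as possible for $K$ more. Since all steps are identical, the direction of the vector has to record the time. Theorem~\ref{shallow} shows that this requires $2K<d$. Theorem~\ref{deep} shows that, at larger depth and small distortion, even a partial change of stretching costs more than it gains. The least error is then the positive part of
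\[
 \delta_1=1-\frac{M^2-m^2}4=\delta_0+\frac{(M-m)^2}4 .
\]
That theorem assumes $K\ge2d-4$ and that $1-m/M$ is exponentially small in $d$. By Proposition~\ref{needed}, both assumptions have the right order.

Finally, Theorem~\ref{order} improves the lower bound $\delta_0$ for all $m<M$, uniformly in $K\ge4d$. The improvement has order $1/d$, and a construction matches this order. Our lower bounds assume that $F$ fixes the origin or is asymptotically linear. This covers affine maps, bias-free networks, and residual steps with bounded activations and arbitrary biases. We do not know whether this assumption can be removed.

\section{The optimal error at large depth}

Throughout, $d\ge3$ is odd, $K\ge1$, and $0<m<M$. For $F:\R^{2d}\to\R^{2d}$, let $h(x)$ be the last $d$ coordinates of $F^K(x,0)$, and let $f(x)$ be the first $d$ coordinates of $F^K(0,h(x))$. Call $F$ \emph{admissible} if it is an orientation-preserving $C^1$ diffeomorphism whose singular values satisfy
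\begin{equation}\label{bounds}
 m^{1/K}\le\sigma_j(DF(z))\le M^{1/K}\qquad\text{for all }z,j,
\end{equation}
and either $F(0)=0$ or $F(z)=Az+o(\|z\|)$ at infinity for some matrix $A$. Put
\[
 \Delta=\inf_{F\text{ admissible}}\ \sup_{x\in\R^d}\|Df(x)-I\|.
\]
Norms are Euclidean or operator norms, and $[t]_+=\max\{t,0\}$. Inequalities between matrices refer to symmetric matrices, and $\|z\|_H^2=\ip{Hz}z$ for $H\ge0$. Set
\[
 \rho=m/M,\qquad \eps=1-\rho,\qquad \gamma=\eps/\rho,\qquad \tau=\rho^{1/K}.
\]
Bernoulli's inequality gives $\eps\le K(1-\tau)\le K(\tau^{-1}-1)\le\gamma$.

\begin{lemma}\label{linear}
The infimum $\Delta$ is attained by a linear map.
\end{lemma}
\begin{proof}
Let $F$ be admissible with error $\delta$. If $F(0)=0$, the linear map $DF(0)$ is admissible and has reconstruction $Df(0)$. Otherwise $F(tz)/t\to Az$ locally uniformly as $t\to\infty$. The Lipschitz bounds on $F$ and $F^{-1}$ pass to the limit, so $A$ satisfies \eqref{bounds}. Continuity of the degree gives $\det A>0$. The reconstruction of $A$ is $\lim f(tx)/t$, which differs from the identity by a $\delta$-Lipschitz map. In both cases a linear map has error at most $\delta$, and the admissible matrices form a compact set.
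\end{proof}

By polar decomposition, the admissible matrices are $M^{1/K}T$, where
\begin{equation}\label{polar}
 T=U\bigl(\tau I+(1-\tau)E\bigr),\qquad U\text{ special orthogonal},\qquad 0\le E\le I.
\end{equation}
Telescoping gives $\|T^K-U^K\|\le\gamma$. Write $R=T^K=\left(\begin{smallmatrix}*&B\\C&*\end{smallmatrix}\right)$. Its singular values lie in $[\rho,1]$, and $f=M^2BC$. Define $b$ by $\|M^2BC-I\|=1-M^2b$, so that
\begin{equation}\label{accretive}
 \ip{BCx}x\ge b\|x\|^2 .
\end{equation}
The errors $\delta_0$ and $\delta_1$ correspond to $4b=2\eps$ and $4b=\eps(1+\rho)$. All our examples have the following form, in which the padding by reflections comes from \cite{ml2026}.

\begin{lemma}\label{assemble}
Let $2\le2k<d$. Let $N$ be the $K$th power of a $2k\times2k$ matrix of the form \eqref{polar}, and let $N'$ be orthogonal of the same size with determinant $-1$. Then
\[
 \Delta\le\max\Bigl\{[\delta_0]_+,\ \bigl\|\tfrac14M^2(N'-N)^2-I\bigr\|\Bigr\}.
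\]
\end{lemma}
\begin{proof}
On the first $2k$ observed and hidden coordinates, let $R$ act on $x+y$ by $N'$ and on $x-y$ by $N$. There $B=C=(N'-N)/2$. On each remaining pair $(x_j,y_j)$ use a reflection with off-diagonal entries $\min\{1,1/M\}$, whose error is $[1-M^2]_+\le[\delta_0]_+$. The number of these pairs is odd. Hence the direct sum of $N'$ and the reflections is special orthogonal and has a special orthogonal $K$th root. Together with the given root of $N$, this is a root of $R$ of the form \eqref{polar}.
\end{proof}

Take $N=\rho\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ and $N'=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Then $(N'-N)^2=(1-\rho^2)I$. If $\delta_1<0$, first increase $m$ until $\delta_1=0$. We obtain, for all parameters,
\begin{equation}\label{upper}
 \Delta\le[\delta_1]_+ .
\end{equation}
In particular, $b>0$ for an optimal linear map.

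For the lower bounds, put $J=\operatorname{diag}(I,-I)$, $R'=JRJ$, and $Y=R'-R=-2\left(\begin{smallmatrix}0&B\\C&0\end{smallmatrix}\right)$. The vector $v$ below is the one behind \cite[Lemma 1]{ml2026}. The new information concerns $R^\top v$.

\begin{lemma}\label{key}
If $b>0$, there are unit vectors $v,u$ and numbers $\rho\le s<s'\le1$ with $Rv=su$ and $R'v=s'u$. With $p=-R^\top v$ and $p'=R'^\top v$,
\begin{equation}\label{keyeq}
 8b\le(s'-s)\bigl(\|p\|+\ip pu+\|p'\|+\ip{p'}u\bigr).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{accretive}, $\det(BC)>0$. Since $d$ is odd, $\det(R-R')<0<\det R$. Hence $Rv=\mu R'v$ for some unit $v$ and $0<\mu<1$, which is the first assertion.

For $\lambda>0$, the matrix $L_\lambda=\lambda C+\lambda^{-1}B^\top$ satisfies
\[
 \|L_\lambda x\|^2\ge4\ip{Cx}{B^\top x}\ge4b\|x\|^2 .
\]
The two nonzero blocks of $\lambda Y+\lambda^{-1}Y^\top$ are $-2L_\lambda$ and $-2L_{1/\lambda}^\top$. They are square, so transposition preserves their least singular values. Thus $\|\lambda Yv+\lambda^{-1}Y^\top v\|^2\ge16b$. Minimizing over $\lambda$ gives
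\[
 \|Yv\|\,\|Y^\top v\|+\ip{Yv}{Y^\top v}\ge8b.
\]
Now substitute $Yv=(s'-s)u$ and $Y^\top v=p+p'$.
\end{proof}

Thus $4b\le(1-\|Rv\|)(1+\|R^\top v\|)$. To do better than $\delta_1$, the excess $\|R^\top v\|-\rho$ must be much larger than $\|Rv\|-\rho$. The next two lemmas compare these quantities.

\begin{lemma}\label{compare}
Let $V$ be orthogonal, $\|z\|=1$, $H\ge0$, and $K\|H\|\le\gamma$. Fix a sign, and assume $H\le I$ if it is negative. Put
\[
 z_j=\bigl(V(I\pm H)\bigr)^jz,\qquad
 \alpha^2=\sum_{j=0}^{K-1}\|z_j\|_H^2,\qquad
 a^2=\sum_{j=0}^{K-1}\|V^jz\|_H^2 .
\]
Then
\[
 \|z_K-V^Kz\|\le\sqrt\gamma\,\alpha,\qquad
 |a-\alpha|\le\gamma\alpha,\qquad
 \alpha^2\le\bigl|\|z_K\|^2-1\bigr|\le(2+\gamma)\alpha^2 .
\]
\end{lemma}
\begin{proof}
We have $z_j-V^jz=\pm\sum_{i<j}V^{j-i}Hz_i$. By Cauchy--Schwarz, its norm is at most $\sqrt{K\|H\|}\,\alpha$ for $j\le K$. This gives the first bound, and the triangle inequality gives the second. For the third, sum $\|z_{j+1}\|^2-\|z_j\|^2=\pm\ip{(2H\pm H^2)z_j}{z_j}$ and use $H\le2H\pm H^2\le(2+\gamma)H$.
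\end{proof}

Write $v_j=U^jv$ for $j\in\mathbb Z$. We apply Lemma~\ref{compare} \emph{forward}, with $(V,z)=(U,v)$, or \emph{backward}, with $(V,z)=(U^\top,v_{-1})$. In the backward case, $Uz_K$ is the transpose of $(U(I\pm H))^K$ applied to $v$, and $a^2=\sum_{j=1}^K\|v_{-j}\|_H^2$.

\begin{lemma}\label{turan}
Let $U$ be orthogonal and $H\ge0$. If $w$ lies in a $U$-invariant subspace of dimension at most $n$, where $1\le n\le K$, then
\[
 \sum_{j=1}^K\|U^{-j}w\|_H^2\le\Lambda^2\sum_{j=0}^{K-1}\|U^jw\|_H^2,\qquad\Lambda=16^n .
\]
One may take $\Lambda=3$ if $K\ge2$ and the subspace is a plane which $U$ rotates by an angle $\phi$ with $|\cos K\phi|\le0.12$.
\end{lemma}
\begin{proof}
Put $r=\lfloor K/n\rfloor$, so $nr\le K<2nr$, and let $V=U^r$ on the subspace. It is annihilated by a real polynomial $q(t)=\prod_{i=1}^n(1-\lambda_it)$ with $|\lambda_i|=1$. For $1\le\ell\le2n$, let $q_1$ be the Taylor polynomial of $1/q$ of degree $\ell-1$. Then $qq_1=1-t^\ell q_2$ with $\deg q_2<n$, so $V^{-\ell}=q_2(V)$. Comparison of $1/q$ with $(1-t)^{-n}$ bounds the sum of the absolute coefficients of $q_2$ by $2^n\binom{n+\ell-1}n\le2^{2n+\ell-1}$. With $\Gamma_i^2=\sum_{j=0}^{r-1}\|U^jV^iw\|_H^2$, we get
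\[
 \sum_{\ell=1}^{2n}\Gamma_{-\ell}\le2^{4n}\max_{0\le i<n}\Gamma_i ,
\]
which implies the first claim.

In the planar case, changing the sign of $U$ and the orientation allows $0\le\phi\le\pi/2$. Then $K\phi>1.4$, so $K\sin\phi\ge2\sin0.7>5/4$. Also $\|U^jw\|_H^2=c_0+c_1\cos(2j\phi+\phi_0)$ with $|c_1|\le c_0$. Any $K$ consecutive terms therefore have sum within $c_0/\sin\phi\le\frac45Kc_0$ of $Kc_0$. One such sum is at most nine times another.
\end{proof}

\begin{theorem}\label{deep}
Let $K\ge2d-4$. Suppose $\eps\le1/100$ if $d=3$, and $\eps\le2^{-16d}$ if $d\ge5$. Then
\[
 \Delta=\left[1-\frac{M^2-m^2}4\right]_+ .
\]
\end{theorem}
\begin{proof}
By \eqref{upper}, we may assume $\delta_1>0$, and an optimal linear map has $4b\ge\eps(1+\rho)$. In the notation of Lemma~\ref{key}, put
\[
 \xi=s-\rho,\qquad \zeta=\|p\|-\rho,\qquad
 \vartheta=\bigl(\|p\|-\ip pu\bigr)+\bigl(1-\ip{p'}u\bigr).
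\]
Here $\xi,\zeta\in[0,\eps]$, and both summands of $\vartheta$ are nonnegative. By \eqref{keyeq},
\begin{equation}\label{squeeze}
 \eps(1+\rho)\le4b\le(\eps-\xi)(1+\rho+\zeta-\vartheta/2).
\end{equation}
It suffices to prove $\zeta=0$. From \eqref{squeeze}, $\vartheta\le2\zeta$ and $(1+\rho)\xi\le\eps\zeta$. Consequently $\ip{p'}u\ge0.98$ and
\[
 \|Rv+R^\top v\|=\|su-p\|\le|\xi-\zeta|+\sqrt{2\vartheta}\le2.1\sqrt\zeta .
\]

Take $H=(\tau^{-1}-1)E$, so that $U(I+H)=T/\tau$. Apply Lemma~\ref{compare} forward and backward, with subscripts $+$ and $-$. The values of $\|z_K\|$ are $s/\rho$ and $\|p\|/\rho$, so
\[
 \alpha_+^2\le\eps\zeta/\rho^2,\qquad \zeta\le\alpha_-^2\le2\zeta/\rho^2 .
\]
Since $\rho\ge0.99$,
\begin{equation}\label{apm}
 a_+\le1.03\sqrt{\eps\zeta},\qquad a_-\ge0.98\sqrt\zeta .
\end{equation}
For $S=(U^K+U^{-K})/2$, the same lemma gives
\begin{equation}\label{Sv}
 \|Sv\|\le\frac{2.1\sqrt\zeta}{2\rho}+\frac{\sqrt\gamma}2(\alpha_++\alpha_-)\le1.2\sqrt\zeta\le0.12 .
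\end{equation}

Next we show that $S$ has an eigenvalue above $0.9$ and another below $-0.9$. The matrix $S'=JSJ$ has the same spectrum and lies within $\gamma$ of $(R'+R'^\top)/2$. Using also $\|R'v-Rv\|\le\eps$, we find
\[
 \|S'v\|\ge\tfrac12\bigl(s'+\ip{p'}u\bigr)-\gamma\ge0.97,\qquad
 |\ip{S'v}v|\le\|Sv\|+\eps+2\gamma\le0.16 .
\]
If either eigenvalue were missing, then $(I\pm S')(0.9I\mp S')\ge0$ for one choice of sign. Evaluating at $v$ would give $\|S'v\|^2\le0.916<0.97^2$.

Decompose $U$ into $d$ plane rotations with angles $\phi_i$. On the $i$th plane, $S$ is the scalar $\cos K\phi_i$. Write $v=w+w'$, where $w$ is the component in the planes with $|\cos K\phi_i|\le0.9$. There are at most $d-2$ such planes, so Lemma~\ref{turan} applies to $w$ with $\Lambda=16^{2d-4}$. If $d=3$, then \eqref{Sv} forces the third plane to satisfy $|\cos K\phi_i|\le0.12$, and we take $\Lambda=3$ instead. In both cases $\Lambda\ge3$ and $3\Lambda\sqrt\eps\le0.9$.

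By \eqref{Sv}, $\|w'\|\le\frac43\sqrt\zeta$, so $\sqrt\gamma\,\|w'\|\le1.35\sqrt{\eps\zeta}$. The triangle inequality and \eqref{apm} now give
\[
 0.98\sqrt\zeta\le a_-
 \le\Lambda\bigl(a_++\sqrt\gamma\,\|w'\|\bigr)+\sqrt\gamma\,\|w'\|
 \le3\Lambda\sqrt{\eps\zeta}\le0.9\sqrt\zeta .
\]
Therefore $\zeta=0$.
\end{proof}

In the range of Theorem~\ref{deep}, some admissible map reconstructs all inputs if and only if $M^2-m^2\ge4$. When $F(0)=0$, the proof of Lemma~\ref{linear} gives $\|Df(0)-I\|\ge\Delta$. For such maps, $\Delta$ may therefore replace the constant $\delta_a$ in the finite-data bound \cite[Proposition 3]{ml2026}.

\section{The shallow case}

The remaining examples use the hypothesis
\begin{equation}\label{small}
 \delta_0>0,\qquad \eps\le\delta_0^2/100 ,
\end{equation}
which involves neither $d$ nor $K$. Suppose $2\le2k<d$ and $U\in\SO(2k)$, and that $W=U^K$ satisfies $W^2=-I$. For a unit vector $v$, put $u=Wv$ and $\Pi=\operatorname{span}\{v,u\}$. Since $W$ is skew, $u\perp v$ and $W$ preserves $\Pi^\perp$. Define
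\begin{equation}\label{partner}
 N'v=u,\qquad N'u=v,\qquad N'=(\cos\psi)W+(\sin\psi)I\ \text{ on }\Pi^\perp,
\end{equation}
where $0<\psi<\pi/2$ and $\sin^2\psi=2\eps(1+\delta_0)$. Then $N'$ is orthogonal with determinant $-1$. We say that a subspace \emph{reduces} a matrix if both it and its orthogonal complement are invariant.

\begin{lemma}\label{slack}
Under \eqref{small}, every linear map $L$ of $\Pi^\perp$ with $\|L-W|_{\Pi^\perp}\|\le\gamma$ satisfies
\[
 \bigl\|\tfrac14M^2(N'-L)^2-I\bigr\|<\delta_0\qquad\text{on }\Pi^\perp .
\]
\end{lemma}
\begin{proof}
Write $N'-L=(\sin\psi)(I+Z)$. Since $2\eps\le\sin^2\psi\le4\eps\le0.04$,
\[
 \|Z\|\le\tan(\psi/2)+\gamma/\sin\psi\le2\sqrt\eps\le\delta_0/5 .
\]
Thus $\|(I+Z)^2-I\|<\delta_0/2$. Also $\frac14M^2\sin^2\psi=1-\delta_0^2$. The norm in question is less than $\delta_0^2+(1-\delta_0^2)\delta_0/2\le\delta_0$.
\end{proof}

\begin{theorem}\label{shallow}
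If $\Delta=\delta_0$, then $2K<d$. If $\Delta=\delta_0=0$, then $K=1$. Conversely, under \eqref{small}, the condition $2K<d$ implies $\Delta=\delta_0$.
\end{theorem}
\begin{proof}
Suppose a linear map has $4b=2\eps$. Then \eqref{keyeq} forces $s=\rho$ and $p=u$. Since $\ip{Ru}v=-1$ and $\|R\|\le1$,
\[
 Rv=\rho u,\qquad Ru=-v .
\]
One step of $T$ shortens a vector by the factor $\tau$ only if $E$ annihilates it, and preserves its length only if $E$ fixes it. Hence
\begin{equation}\label{clock}
 Ev_j=0\quad(0\le j<K),\qquad Ev_j=v_j\quad(K\le j<2K),\qquad v_{2K}=-v_0 .
\end{equation}
The product $\ip{v_i}{v_j}$ depends only on $j-i$ and vanishes when $0\le i<K\le j<2K$. So $v_0,\dots,v_{2K-1}$ are orthonormal. Their span $\mathcal Z$ reduces $U$ and $E$, and
\begin{equation}\label{planes}
 Rv_j=\tau^{K-j}v_{j+K},\qquad Rv_{j+K}=-\tau^jv_j\qquad(0\le j<K).
\end{equation}
Therefore $R_s=(R+R^\top)/2$ has norm at most $\eps/2$ on $\mathcal Z$. On the observed space, \eqref{accretive} gives
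\[
 \|R_s(x,0)\|\ge\tfrac12\|(C+B^\top)x\|\ge\sqrt{\eps/2}\,\|x\|.
\]
These two subspaces thus meet only at zero. Hence $2K\le d$, and $d$ is odd.

Suppose also that $\delta_0=0$ and $K\ge2$. Then $BC=CB=bI$, so $Y^2=c^2I$ with $c=\sqrt{2\eps}$. Put $\sigma=\rho^{1/3}$ and $j=\lfloor K/2\rfloor\ge K/3$. By \eqref{planes}, the plane spanned by $v_j,v_{j+K}$ reduces $R$, and both singular values there lie in $[\sigma^2,\sigma]$. It contains a unit vector $z$ with
\[
 R_sz=\theta z,\qquad 2|\theta|\le\sigma(1-\sigma).
\]
Consider $\Phi(w)=\|Rw\|^2+(c^2-1)\|w\|^2$, where $c^2-1=1-2\rho$. This form is at least $\eps^2\|w\|^2$ everywhere. On the plane, its eigenvalues are at least $\sigma^4+1-2\sigma^3\ge1-\sigma^2$. Since the plane reduces $R$,
\[
 \Phi(w)\ge(1-\sigma^2)\ip wz^2\qquad\text{for all }w.
\]
The vectors $w_\pm=cz\pm Yz$ satisfy $Yw_\pm=\pm cw_\pm$. From $\|R+Y\|=\|R'\|\le1$ we get $\Phi(w_\pm)\le\mp2c\ip{R_sw_\pm}{w_\pm}$. Add these two inequalities and write $t=\ip{Yz}z$:
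\[
 2(1-\sigma^2)(c^2+t^2)\le-8c^2\theta t\le4c|\theta|(c^2+t^2).
\]
Thus $1-\sigma^2\le\sqrt2\,\sigma(1-\sigma)$, or $1+\sigma\le\sqrt2\,\sigma$. This is false for $0<\sigma<1$.

For the converse, take $k=K$ and an orthonormal basis $v_0,\dots,v_{2K-1}$ of $\R^{2K}$. Define $U$ and $E$ by $Uv_j=v_{j+1}$ and \eqref{clock}. Then $\det U=1$ and $U^{2K}=-I$. Let $N$ be the $K$th power of \eqref{polar}, and use \eqref{partner} with $v=v_0$. By \eqref{planes}, $\Pi$ reduces $N$, and $N'-N$ sends $v$ to $\eps u$ and $u$ to $2v$. Its square on $\Pi$ is $2\eps I$. Lemmas~\ref{assemble} and~\ref{slack} give $\Delta\le\delta_0$, and \eqref{keyeq} gives the reverse inequality.
\end{proof}

For $(m,M)=(e^{-\eta},e^\eta)$, exact reconstruction at any depth $K\ge2$ therefore needs $\eta>\frac12\log3$. By \eqref{upper}, $\eta\ge\frac12\log(2+\sqrt5)$ is enough at every depth.

\section{The dependence on dimension}

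When $2K>d$, we replace the shift \eqref{clock} by translation of trigonometric polynomials. Let $\mathcal H\subset L^2(0,\pi)$ be the real span of $\cos\ell\theta$ and $\sin\ell\theta$ for $\ell=1,3,\dots,d-2$. It has dimension $d-1$. Put
\begin{equation}\label{translate}
 (U\varphi)(\theta)=\varphi\Bigl(\theta-\frac\pi{2K}\Bigr),\qquad \theta_j=\frac{\pi j}{2K}.
\end{equation}
Then $U$ is special orthogonal and $U^{2K}=-I$. We first show that Theorem~\ref{deep} needs depth linear in $d$ and distortion exponentially small in $d$.

\begin{proposition}\label{needed}
Assume \eqref{small}. If $K\le d-2$ or $\eps>2(2/3)^{d-2}$, then $\Delta<\delta_1$.
\end{proposition}
\begin{proof}
Choose a unit $v\in\mathcal H$ such that $\ip\varphi v$ is a fixed positive multiple of $\varphi(0)$, and use \eqref{partner}. For $e\in\mathcal H$ and small $t>0$, the matrix $\tau U(I+tee^\top)$ has the form \eqref{polar}. Its $K$th power is
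\[
 N=\rho W(I+t\Gamma)+O(t^2),\qquad \Gamma=\sum_{j=0}^{K-1}U^{-j}ee^\top U^j .
\]
Put $A_0=\ip{\Gamma v}v$, $A_1=\ip{\Gamma u}u$, and $A_2=\ip{\Gamma v}u$. In the basis $v,u$, the block of $N'-N$ on $\Pi$ is
\[
 \begin{pmatrix}t\rho A_2&1+\rho+t\rho A_1\\ \eps-t\rho A_0&-t\rho A_2\end{pmatrix}+O(t^2),
\]
and the blocks between $\Pi$ and $\Pi^\perp$ are $O(t)$. Hence the block of $I-\frac14M^2(N'-N)^2$ on $\Pi$ is $(\delta_1-ct)I+O(t^2)$, where
\[
 c=\tfrac14M^2\rho\bigl(\eps A_1-(1+\rho)A_0\bigr).
\]
Its off-diagonal blocks are $O(t)$. By Lemma~\ref{slack} at $t=0$, its block on $\Pi^\perp$ has norm at most $\delta_0+O(t)$. Since $\delta_0<\delta_1$, the whole matrix has norm at most $\delta_1-ct+O(t^2)$. By Lemma~\ref{assemble}, it suffices to arrange $\eps A_1>2A_0$.

Up to a common positive factor, $A_0=\sum_{j=0}^{K-1}e(\theta_j)^2$ and $A_1=\sum_{j=0}^{K-1}e(\theta_j+\pi/2)^2$. Any product of $d-2$ translates of $\sin\theta$ belongs to $\mathcal H$. If $K\le d-2$, take
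\[
 e(\theta)=(\sin\theta)^{d-2-K}\prod_{j=0}^{K-1}\sin(\theta-\theta_j),
\]
which gives $A_0=0<A_1$. In the other case, take $e(\theta)=\sin^{d-2}(\theta-\theta_{K-1}/2)$. The $K$ numbers $\theta_j-\theta_{K-1}/2$ lie in $[-\pi/4,\pi/4]$ and have mean square at most $\pi^2/48<1/4$. Their squared sines are at most $1/2$, and their squared cosines have mean at least $3/4$. Jensen's inequality gives $A_0/A_1\le(2/3)^{d-2}$.
\end{proof}

For fixed distortion, the error is governed by how closely \eqref{clock} can be approximated. The next lemma shows that the switch takes at least a constant multiple of $K/d$ steps.

\begin{lemma}\label{switch}
Let $K\ge4d$, let $U$ be orthogonal on $\R^{2d}$, and let $\|v\|=1$ and $0\le E\le I$. Then
\[
 \Omega=\sum_{j=0}^{K-1}\|v_j\|_E^2+\sum_{j=1}^K\|v_{-j}\|_{I-E}^2\ge\frac K{560d}.
\]
\end{lemma}
\begin{proof}
Since $\Omega$ is affine in $E$, we may assume that $E$ is an orthogonal projection. Let $n$ be the power of two in $[2d,4d)$, and put $r=\lfloor K/n\rfloor\ge K/(8d)$. For some $0\le i<r$, the vectors $w_j=v_{i+rj}$ satisfy
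\[
 \omega=\sum_{j=0}^{n-1}\|Ew_j\|^2+\sum_{j=1}^n\|(I-E)w_{-j}\|^2\le\Omega/r .
\]
Write $\|\cdot\|_*$ for the sum of singular values. Let $\nu(\ell)$ be this norm for a matrix whose columns are $\ell$ consecutive $w_j$. It does not depend on the starting index, and $\nu(1)=1$.

For $\ell\le n$, put $V_-=[w_{-\ell}\ \cdots\ w_{-1}]$ and $V_+=[w_0\ \cdots\ w_{\ell-1}]$. The matrix $[EV_-,\ (I-E)V_+]$ is the average of $[V_-,\ V_+]$ and $(2E-I)[V_-,\ -V_+]$. Its two blocks have orthogonal ranges, so
\[
 \nu(2\ell)\ge\|EV_-\|_*+\|(I-E)V_+\|_*
 \ge2\nu(\ell)-\|(I-E)V_-\|_*-\|EV_+\|_*
 \ge2\nu(\ell)-\sqrt{2\ell\omega}.
\]
Divide by $2\ell$ and sum over $\ell=1,2,4,\dots,n$. The rank is at most $2d$, so $\nu(2n)\le\sqrt{4dn}$ and
\[
 1-(1+\sqrt2)\sqrt\omega\le\frac{\nu(2n)}{2n}\le\frac1{\sqrt2}.
\]
Thus $\omega\ge1/70$.
\end{proof}

\begin{theorem}\label{order}
Let $K\ge4d$. For all $0<m<M$,
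\[
 \Delta\ge\delta_0+\frac{\rho^4(M-m)^2}{5000\,d}.
\]
Under \eqref{small}, also $\Delta\le\delta_0+C_0M(M-m)/d$, where $C_0$ is an absolute constant.
\end{theorem}
\begin{proof}
Take an optimal linear map and apply Lemma~\ref{key}. With $\xi=s-\rho$, we have $4b\le(\eps-\xi)(1+\|p\|)$, and hence
\[
 2\eps-4b\ge\eps\bigl(\xi+1-\|p\|\bigr).
\]
Apply Lemma~\ref{compare} forward with $H=(\tau^{-1}-1)E$ and the positive sign. Apply it backward with $H=(1-\tau)(I-E)$ and the negative sign, for which $U(I-H)=T$. Since $a\le\alpha/\rho$ in both cases,
\[
 \frac\eps K\,\Omega\le\frac{s^2-\rho^2}{\rho^4}+\frac{1-\|p\|^2}{\rho^2}
 \le\frac2{\rho^4}\bigl(\xi+1-\|p\|\bigr).
\]
Lemma~\ref{switch} gives $2\eps-4b\ge\rho^4\eps^2/(1120d)$. The lower bound follows from $\Delta-\delta_0=M^2(2\eps-4b)/4$.

For the upper bound, \eqref{upper} covers $d=3$. Let $d\ge5$ and use \eqref{translate}. All implied constants below are absolute. Let $E$ be multiplication by the indicator of $(\pi/2,\pi)$ followed by orthogonal projection onto $\mathcal H$. Then $0\le E\le I$ and $I-E=WEW^\top$. Let $n$ be the largest even integer with $3(n-1)\le d-2$, and let $v\in\mathcal H$ be the normalization of
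\[
 \left(\frac{\sin n\theta}{\sin\theta}\right)^3 .
\]
This function has squared norm at least a constant times $n^5$. The points at distance at least $t$ from $\pi\mathbb Z$ contribute $O(t^{-5})$ to that squared norm. Since $v_j$ is centered at $\theta_j$,
\[
 \|Ev_j\|=O\Bigl(\bigl(1+n\min\{j,K-j\}/K\bigr)^{-5/2}\Bigr)\qquad(0\le j<K).
\]
Summing and using $K(1-\tau)\le\gamma\le2\eps$ gives
\[
 \kappa=(1-\tau)\sum_{j=0}^{K-1}\|Ev_j\|=(1-\tau)\sum_{j=K}^{2K-1}\|(I-E)v_j\|=O(\eps/d).
\]
Let $N$ be the $K$th power of \eqref{polar}. Telescoping $N-(\tau U)^K$, $N-U^K$, and their transposes shows that each of
\[
 \|Nv-\rho u\|,\qquad\|N^\top u-\rho v\|,\qquad\|Nu+v\|,\qquad\|N^\top v+u\|
\]
is at most $\kappa$. Define $N_0v=\rho u$ and $N_0u=-v$, and let $N_0$ act on $\Pi^\perp$ by the corresponding diagonal block of $N$. Then $\|N_0\|\le1$ and $\|N-N_0\|=O(\kappa)$. With $N'$ from \eqref{partner}, the matrix $(N'-N_0)^2$ equals $2\eps I$ on $\Pi$, and Lemma~\ref{slack} applies on $\Pi^\perp$. Therefore
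\[
 \bigl\|\tfrac14M^2(N'-N)^2-I\bigr\|\le\delta_0+M^2\|N-N_0\|=\delta_0+O(M^2\eps/d),
\]
and Lemma~\ref{assemble} completes the proof.
\end{proof}

For fixed $m,M$ satisfying \eqref{small}, the excess $\Delta-\delta_0$ is thus zero when $2K<d$, positive when $2K>d$, and of exact order $1/d$ when $K\ge4d$. As $\eps\to0$ with $d$ and $M$ fixed, the depth from which $\Delta=\delta_1$ lies between $d-1$ and $2d-4$. These two values agree for $d=3$. We have not determined this depth for $d\ge5$.

\end{document}
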